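\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hg}{\widehat g}
\newcommand{\ha}{\widehat a}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The critical dimension for the Graves--Lai bound]
{On the Critical Dimension for the Graves--Lai Bound in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ren and Zhang showed that an upper confidence bound rule attains the Lai--Robbins
bound for Gaussian rewards uniformly in the means. Apart from the cost of
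initialization, its regret is at most the Lai--Robbins constant times $\log T+2$,
however many arms there are. We determine the counterpart of this factor for Gaussian
linear bandits of dimension $d$ with an intercept, where the benchmark is the
Graves--Lai constant. For large $T$ and $5\le d\le T^{1/7}$, the smallest factor that
can be guaranteed for all finite action sets and all parameters is
$\log T+\Theta(\sqrt{d\log T}+d)$, with absolute constants on both sides. In
particular, the Graves--Lai bound is uniformly attainable if and only if
$d=o(\log T)$.
\end{abstract}
\maketitle

\section{Introduction}
In a bandit problem, an agent samples one of $K$ arms at each of $T$ times. Its regret
$R_T$ is the expected reward lost by not always sampling the best arm.
\cite{lai1985} found that the optimal regret is asymptotic to a constant times
$\log T$ and expressed the constant through Kullback--Leibler divergences.
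\cite{graves1997} extended the theory to models in which one arm carries information
about another. Both are limit theorems for a fixed model and a fixed parameter. They
do not say how long the horizon must be before the limit describes an attainable
regret. This paper answers that question for linear models.

\subsection{The Graves--Lai lower bound}
Suppose that arm $a$ has $N(\mu_a,1)$ rewards and that the vector $\mu$ lies in a known
$d$-dimensional subspace $V$ of $\R^K$. Let $\Delta_a$ be the gap between the largest
mean and $\mu_a$. If the regret of a rule is $o(T^p)$ for every $p>0$ and every
parameter, then
\[
\liminf_{T\to\infty}R_T(\mu)/\log T\ge c(\mu)
\]
at each $\mu$ with a unique best arm \citep{graves1997,lattimore2017}. Here $c(\mu)$ is
the least cost of an experiment that collects one unit of information against every
parameter with a different best arm. For $V=\R^K$ it is the Lai--Robbins constant
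$\sum_{\Delta_a>0}2/\Delta_a$. In a linear model it can stay bounded while the smallest
positive gap $\Delta_{\min}$ tends to zero, because two similar arms can be compared by
sampling a third.

\subsection{Uniform optimality}
For unrelated arms, \cite{lai1987} proved that his upper confidence bound is efficient
uniformly over a range of gaps that widens with $T$. \cite{ren2024} obtained a
non-asymptotic form of uniformity for a constant level of exploration. In our notation,
their bound for $V=\R^K$ and $T\ge K+100$ gives
\begin{equation}\label{eq:RZ}
R_T(\mu)\le c(\mu)(\log T+2)+\sum_a\Delta_a .
\end{equation}
The last term pays for sampling each arm once. The rest depends on $\mu$ only through
$c(\mu)$, and the factor multiplying $c(\mu)$ does not involve the dimension. Thus
\eqref{eq:RZ} needs no burn-in period. We ask for the best factor that can replace
$\log T+2$ when $V$ is an arbitrary subspace.

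\subsection{Recent developments}
\cite{lattimore2017} showed that optimistic rules can miss the constant $c(\mu)$ by an
arbitrarily large factor, and they attained it asymptotically by estimating the optimal
experiment. \cite{combes2017} and \cite{dong2023} did so for general models.
\cite{tirinzoni2020} and \cite{kirschner2021} found rules for linear bandits that are
both asymptotically optimal and nearly minimax. \cite{wagenmaker2023} began a general
non-asymptotic theory by studying the cost of learning the optimal experiment. For
linear bandits, their remainder beyond $(1+\epsilon)c(\mu)\log T$ is sublogarithmic in
$T$ and polynomial in quantities that include $d$, $1/\epsilon$ and $1/\Delta_{\min}$.
None of these remainders is bounded in terms of $c(\mu)$ and $d$, and we know of no
result that identifies the necessary dependence on $d$.

In a related direction, \cite{wagenmaker2021} obtained finite-time bounds of the right
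order in several settings from a sequence of optimal designs. In pure exploration, it
is known that asymptotic lower bounds need not be attainable at moderate confidence
when there are exponentially many alternatives \citep{chen2017}.

\subsection{Our contributions}
We prove that the optimal factor is
\begin{equation}\label{eq:answer}
\log T+\Theta\big(\sqrt{d\log T}+d\big).
\end{equation}
The upper and lower bounds differ only by an absolute constant in the second term.
Hence the Graves--Lai bound is a uniformly valid description of attainable regret
exactly when $d=o(\log T)$. It is valid up to a constant factor exactly when
$d=O(\log T)$. Even in a fixed dimension, the bounded remainder in \eqref{eq:RZ} becomes
one of order $\sqrt{\log T}$.

The main difficulty is to learn a nearly optimal experiment at cost $O(d\,c(\mu))$.
Standard designs estimate the gaps to resolution $d/c(\mu)$ at this cost, but the
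resolution needed is $1/c(\mu)$. Estimating afresh at each of the $\log d$ intermediate
scales loses a logarithm, and with it the threshold $d=o(\log T)$. We instead keep a
single least squares estimate and pass to the next scale when it survives a lack-of-fit
test. A geometric inequality shows that the logarithm of the relevant determinant grows
by only $O(d)$ over all these scales together. This bounds the total cost of the failed
tests.

Several ingredients are borrowed. Designs for the shifted gaps $\Delta_a+\eps$ are used
by \cite{wagenmaker2021}, and determinant criteria weighted by estimated gaps by
\cite{foster2020}. Estimating an experiment and then using it in a likelihood ratio test
is the approach of \cite{dong2023}. That a Gaussian mean is cheaper to test than to
estimate is classical; see \cite{baraud2002}. Our count of failed tests uses a batch
form of the least squares recursion of \cite{laiwei1982}.

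\subsection{Organization}
Section~\ref{sec:main} states the bounds and defines the allocation rule. The bounds are
proved in Section~\ref{sec:proofs}, using four lemmas on designs and least squares that
are collected in Section~\ref{sec:lemmas}.

\section{Main results}\label{sec:main}

\subsection{Problem setting}
Let $V$ be a subspace of $\R^K$ of dimension $d\ge2$. A linear bandit with feature
vectors $x_1,\dots,x_K$ corresponds to the space of vectors $(\ip{x_a}{\theta})_{a\le K}$.
The rewards of arm $a$ are independent $N(\mu_a,1)$ variables, with $\mu\in V$ unknown.
An allocation rule may depend on $V$ and on the horizon $T\ge2$, and it may be
randomized.

For $\nu\in V$ put $\nu^*=\max_a\nu_a$ and $\Delta^\nu_a=\nu^*-\nu_a$. We write
$\Delta=\Delta^\mu$ and $\Dmax=\max_a\Delta_a$. If arm $a$ is sampled $n_a$ times, the
regret is $R_T(\mu)=\sum_a\Delta_a\E[n_a]$.

A \emph{design} is a vector $\alpha\in[0,\infty)^K$. Its length is $\|\alpha\|_1$, its
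cost is $\ip\alpha\Delta$, and its information is the quadratic form
$Q_\alpha(v)=\sum_a\alpha_av_a^2$ on $V$. When $\nu$ has a unique best arm $a(\nu)$, define
\begin{gather*}
|v|_\nu=\max_{a\ne a(\nu)}\frac{|v_a-v_{a(\nu)}|}{\Delta^\nu_a},\qquad
\cA(\nu)=\big\{\alpha:Q_\alpha(v)\ge2|v|_\nu^2\ \text{ for all }v\in V\big\},\\
c(\nu)=\inf_{\alpha\in\cA(\nu)}\ip\alpha{\Delta^\nu}.
\end{gather*}
By homogeneity, $\alpha\in\cA(\nu)$ if and only if $Q_\alpha(\nu'-\nu)/2\ge1$ for every
$\nu'\in V$ under which $a(\nu)$ is not optimal. Thus $c(\nu)$ is the Graves--Lai
constant. It is at most $\sum_{a\ne a(\nu)}2/\Delta^\nu_a$. We set $c(\nu)=\infty$ when
the best arm is not unique.

The cost of initialization in \eqref{eq:RZ} is replaced by
\[
B_T(\mu)=\min\Big\{\sum_a\Delta_a,\ d^2\Dmax\log^2(dT)\Big\},
\]
which remains moderate when $K$ is very large. The upper bound assumes that
\begin{equation}\label{eq:anchor}
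\mathbf 1\in V\qquad\text{or}\qquad \mu^*\ge|\mu_a|\ \text{ for all }a .
\end{equation}
This covers models with an intercept, nonnegative means, and symmetric action sets.
Throughout, $L=\log T$, and $C$ denotes an absolute constant that may change from line
to line.

\subsection{The optimal uniform regret bound}

\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ such that, for every $V$ and $T$, the rule of
Section~\ref{sec:rule} satisfies
\[
R_T(\mu)\le\min\big\{c(\mu),6\sqrt T\big\}
\Big\{\log T+C_0\big(\sqrt{d\log T}+d\big)\Big\}+C_0B_T(\mu)
\]
for all $\mu\in V$ satisfying \eqref{eq:anchor}.
\end{theorem}

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $A>0$, let $T$
be sufficiently large in terms of $A$, and let $5\le d\le T^{1/7}$. Then there is a model
$V\ni\mathbf 1$ of dimension at most $d$ in which every allocation rule has
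\[
R_T(\mu)>c(\mu)\Big\{\log T+\kappa\big(\sqrt{d\log T}+d\big)\Big\}+AB_T(\mu)
\]
for some $\mu\in V$ with a unique best arm.
\end{theorem}

Let $F(T,d)$ be the infimum of the numbers $F$ such that every model $V\ni\mathbf 1$ of
dimension at most $d$ admits a rule with $R_T(\mu)\le Fc(\mu)+C_0B_T(\mu)$ for all
$\mu\in V$. Since $F(T,d)$ is nondecreasing in $d$, the two theorems give the following
precise form of \eqref{eq:answer}.

\begin{corollary}\label{cor:main}
For all sufficiently large $T$ and $5\le d\le T^{1/7}$,
\[
\kappa\le\frac{F(T,d)-\log T}{\sqrt{d\log T}+d}\le C_0 .
\]
For any sequence $d_T\ge5$, we have $F(T,d_T)/\log T\to1$ if and only if $d_T=o(\log T)$,
and $F(T,d_T)=O(\log T)$ if and only if $d_T=O(\log T)$.
\end{corollary}

\begin{remark}
Some condition like \eqref{eq:anchor} is necessary. In the model
$V=\{(\theta_1,-\theta_1,\theta_2)\}$, the two parameters with $\theta_1=\pm T^{-1/2}$ and
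$\theta_2=-1$ have $c(\mu)\le2$. Their Kullback--Leibler divergence over $T$ observations
is at most $2$, so every rule has regret of order at least $\sqrt T$ at one of them.
\end{remark}

\subsection{The allocation rule}\label{sec:rule}
We first explain how to sample a design with real weights. Given a reward $y$ from arm
$a$, add an independent Brownian bridge to the path $t\mapsto ty$, $0\le t\le1$. The result
is a Brownian motion with drift $\mu_a$. Concatenate these paths for each arm. To
\emph{sample} $\alpha$, read the increment over the next $\alpha_a$ units of time for each
$a$, drawing rewards only as needed. The number of rewards drawn from an arm then exceeds
its total weight by less than one.

We call such a sample a \emph{batch}. All our designs have positive definite $Q_\alpha$.
Given the earlier batches, the least squares estimate $y\in V$ computed from one batch is
Gaussian with mean $\mu$ and precision $Q_\alpha$. With
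$s^2_\alpha(a)=\sup_{v\in V\setminus\{0\}}v_a^2/Q_\alpha(v)$, we therefore have
\begin{equation}\label{eq:batch}
\chi^2:=Q_\alpha(y-\mu)\sim\chi^2_d,\qquad
\operatorname{Var}(y_a)=s_\alpha^2(a),\qquad |y_a-\mu_a|\le\chi\,s_\alpha(a).
\end{equation}

Fix a basis of $V$ for computing determinants. For $g\in(0,\infty)^K$, let $\pi(g)$
maximize $\log\det Q_\alpha$ subject to $\ip\alpha g\le d$, and let $\Psi(g)$ be the maximum.
The equivalence theorem of \cite{kiefer1960}, applied to the features divided by
$\sqrt{g_a}$, states that
\begin{equation}\label{eq:KW}
s^2_{\pi(g)}(a)\le g_a\ \text{ for all }a,\quad\text{with equality when }\pi(g)_a>0 .
\end{equation}
We also use the designs that estimate each mean to standard error $g_a$. Put
\[
\|v\|_g=\max_a\frac{|v_a|}{g_a},\qquad
\cE(g)=\big\{\beta:Q_\beta(v)\ge\|v\|_g^2\text{ on }V\big\},\qquad
\Gamma(g)=\min_{\beta\in\cE(g)}\ip\beta g .
\]
Each design below is specified through $Q_\alpha$ and at most two further linear functions
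of $\alpha$. By Carath\'eodory's theorem, we choose it with at most $2d^2$ nonzero weights.

Let $C_1=2\cdot10^5$ and $\zeta=10^{-5}$. Let $M$ be a sufficiently large absolute constant,
and let $D_0$ be sufficiently large in terms of $M$. Put
\[
D=\big\lceil D_0+d+\sqrt{dL}\,\big\rceil,\qquad L'=\log(TD^2),\qquad p=D^{3/4},\qquad
\ell_0=400D .
\]
Then $L'\le D^2$ and $\sqrt{dL'}\le2D$. Let $I\ge0$ be the least integer with
$2^{-I}L'\le2\ell_0$, and put $\ell_i=2^{i-I-1}L'$ for $1\le i\le I$. Thus
\begin{equation}\label{eq:levels}
\ell_0\le\ell_i\le2\ell_{i-1}\quad(1\le i\le I),\qquad
L'-2\ell_0\le\sum_{i=1}^I\ell_i<L' .
\end{equation}

The rule proceeds in rounds $m=0,1,\dots$, each of which discards all earlier data. Round
$m$ works with the guess $b=2^m/D$ for the size of $c(\mu)$ and with the scales
$\eps_j=400D/(2^jb)$. Let $J$ be the integer with $1/b\le\eps_J<2/b$, so that
$1\le J\le\log_2(400D)$. The round is abandoned as soon as a requirement fails or a
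requested design does not exist.

\medskip
\noindent\emph{Step 1: coarse scales.} Start with $\hg_{-m-1}=\eps_{-m-1}\mathbf 1$. For
$j=-m,\dots,0$, sample $2^jb\,\pi(\hg_{j-1})$, compute the estimate $y$ from this batch, and
put $\hg_j=\Delta^y+\eps_j$.

\medskip
\noindent\emph{Step 2: fine scales.} Sample $b\,\pi(\hg_0)$. For $j=0,\dots,J-1$, choose
$\beta_j\in\cE(\hg_j)$ with $\ip{\beta_j}{\hg_j}\le C_1b$ and sample $p\beta_j$ once. Then
repeat the following test until it is passed. Let $\nu$ be the least squares estimate from
all the data of Step~2 so far. Sample $p\beta_j$, and let $y$ be the estimate from this
batch alone. The test is passed if
\[
S:=pQ_{\beta_j}(y-\nu)\le d+\zeta p ,
\]
in which case we put $\hg_{j+1}=\Delta^\nu+\eps_{j+1}$. We require that at most $MD/p$
batches of the form $p\beta_j$ be used in all.

\medskip
\noindent\emph{Step 3: validation of a candidate.} Sample $b\,\pi(\hg_J)$ and call the
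estimate $\nu_0$. Require that it have a unique best arm $\ha$. Choose
$\alpha_0\in\cA(\nu_0)$ with $\ip{\alpha_0}{\hg_J}\le b$, sample $\ell_0\alpha_0$, and call the
estimate from this batch $\nu_1$. Require that $|\nu_1-\nu_0|_{\nu_0}\le1/10$.

\medskip
\noindent\emph{Step 4: confirmation.} For $i=1,\dots,I$, require that $\ha$ be the unique best
arm of $\nu_i$. Let $\alpha_i$ minimize $\ip\alpha{\Delta^{\nu_i}}$ over $\alpha\in\cA(\nu_i)$
with $\|\alpha\|_1\le D^3b^2$. Sample $\ell_i\alpha_i$, call the estimate from this batch
$\nu_{i+1}$, and record the score $\ell_i(1-2|\nu_{i+1}-\nu_i|_{\nu_i})$. After that, sample
$\ell_0\alpha_0$ up to $D$ times, recording for each batch estimate $y$ the score
$\ell_0(1-2|y-\nu_0|_{\nu_0})$. As soon as the total score reaches $L'$, \emph{commit} to $\ha$
for all the remaining time.

\medskip
As a safeguard, the round is also abandoned before any batch that would bring the sum of
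$\ip\alpha{\hg_0}$ over the batches $\alpha$ of Steps 2--4 above $D^7b$. The last round is the
first one with $b\ge\sqrt T$. If it ends without a commitment, an arm minimizing its
$\hg_0$ is played for the remaining time. The whole procedure is cut off after $T$ rewards.

\section{Proofs of regret bounds}\label{sec:proofs}
We write $c=c(\mu)$. We repeatedly use the following consequence of the definitions. If
$|\nu'-\nu|_\nu\le\delta<1$, then $\nu'$ has the same unique best arm as $\nu$, and
\begin{equation}\label{eq:compare}
(1-\delta)\Delta^\nu\le\Delta^{\nu'}\le(1+\delta)\Delta^\nu,\qquad
(1-\delta)|v|_{\nu'}\le|v|_\nu\le(1+\delta)|v|_{\nu'} .
\end{equation}

\subsection{Proof of Theorem \ref{th:upper}}
We let the rounds run without the cutoff and charge $T$ plays to the arm selected at the
end. This can only increase the regret. There are at most $D^2$ rounds, and $b<2\sqrt T$ in
each. Until the last paragraph we consider one round, conditionally on its being reached.
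Put $g_j=\Delta+\eps_j$, and let $\rho_j$ be the least number with
$g_j/\rho_j\le\hg_j\le\rho_jg_j$.

\medskip
\noindent\emph{The coarse scales.} Consider iteration $j$ of Step~1 and abbreviate $g=g_j$
and $\eps=\eps_j$. By \eqref{eq:batch}, \eqref{eq:KW} and $\hg_{j-1}\le2\rho_{j-1}g$,
\[
|y_a-\mu_a|\le\sqrt{\tau g_a\eps},\qquad\tau=\frac{\chi^2\rho_{j-1}}{200D}.
\]
In the first iteration this holds with $\rho_{j-1}$ replaced by $1$, because
$\hg_{-m-1}\le g_{-m-1}$. It follows that
$y^*-\mu^*\le\max_a(\eps-g_a+\sqrt{\tau g_a\eps})\le\eps+\tau\eps/4$, and hence
\[
\hg_{j,a}\le(2+\tau/4+\sqrt\tau)g_a\le(3+\tau/2)g_a .
\]
Comparing arm $a$ with an optimal arm gives
\[
\hg_{j,a}\ge g_a-2\sqrt{\tau g_a\eps}\ge g_a/2-2\tau\eps\ge g_a/2-2\tau\hg_{j,a}.
\]
Therefore $\rho_j\le3+\chi^2\rho_{j-1}/(50D)$. Here $\chi^2$ is independent of $\rho_{j-1}$, and
its $L^D$ norm is at most $d+2D\le3D$. By induction,
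\begin{equation}\label{eq:rho}
\big(\E\rho_j^D\big)^{1/D}\le4\quad(-m\le j\le0),\qquad\P\{\rho_0>20\}\le5^{-D}.
\end{equation}
The first batch has length $d/(800D^3)$, and each later batch costs at most
$2^jbd\rho_{j-1}$. So the expected cost of Step~1 is at most $\Dmax/D^2+8db$. In the last
round, $T$ plays of a minimizer of $\hg_0$ cost at most $T\rho_0\eps_0\le400\rho_0Db$.

\medskip
\noindent\emph{Good rounds.} For a test in Step~2, put $\lambda=pQ_{\beta_j}(\nu-\mu)$. Then
\[
S=\chi^2+2\sqrt\lambda\,Z+\lambda ,
\]
where $Z$ is standard normal given the past. Call the round \emph{good} if $\rho_0\le20$,
every batch of Steps 2--4 has $|\chi^2-d|\le D^{2/3}$, and every test has $|Z|\le D^{1/4}$.
There are at most $3D$ such batches. By \eqref{eq:rho} and the usual tail bounds, the round
fails to be good with probability at most
\[
5^{-D}+6D\big(e^{-D^{1/3}/8}+e^{-D^{1/2}/2}\big)\le D^{-14}.
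\]
The safeguard limits the cost of Steps 2--4 to $\rho_0D^7b$. By the Cauchy--Schwarz
inequality, the event that the round is not good contributes at most $4b$ to their expected
cost.

In a good round, $|S-d-\lambda|\le\lambda/2+3D^{2/3}\le\lambda/2+\zeta p/4$. Hence
\begin{equation}\label{eq:test}
\lambda\le3\zeta p\ \text{ if the test is passed},\qquad
\lambda\ge\zeta p/2\ \text{ if it is failed}.
\end{equation}
Suppose that $\rho_j\le20$ and that a test at scale $j$ is passed. Since
$\beta_j\in\cE(\hg_j)$,
\[
|\nu_a-\mu_a|\le\sqrt{3\zeta}\,\hg_{j,a}\le40\sqrt{3\zeta}\,g_{j+1,a}\le g_{j+1,a}/4 .
\]
This implies $|\nu^*-\mu^*|\le\eps_{j+1}/4$ and then $\rho_{j+1}\le2$. By induction,
$\rho_j\le2$ at every scale $j\ge1$ that is reached. Since $g_J\le g_j$, the sum
$\bar\alpha$ of the batches of Step~2 satisfies
\begin{equation}\label{eq:step2}
\ip{\bar\alpha}{g_J}\le20db+20C_1MDb\le40C_1MDb .
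\end{equation}
For Step~3 the corresponding sum is at most $2db+800Db$. As $\Delta\le g_J$, these two steps
cost at most $CDb$ in a good round.

\medskip
\noindent\emph{The cost of confirmation.} Suppose that the round is good and reaches
Step~4. Let $\chi_i^2\le2D$ be the variable \eqref{eq:batch} of the batch that produced
$\nu_{i+1}$. Since $\alpha_i\in\cA(\nu_i)$,
\begin{equation}\label{eq:noise}
|\nu_{i+1}-\mu|_{\nu_i}\le\chi_i/\sqrt{2\ell_i}\le1/20 .
\end{equation}
Together with the last requirement of Step~3, this gives $|\mu-\nu_0|_{\nu_0}\le3/20$. So $\ha$
is the unique best arm of $\mu$. Put $\delta_i=|\nu_i-\mu|_\mu$. By \eqref{eq:compare},
\eqref{eq:noise} and induction,
\[
\delta_i\le1/5,\qquad\delta_{i+1}\le\chi_i/\sqrt{\ell_i}.
\]
Moreover $(6/5)^2\alpha_0\in\cA(\mu)$ and $\ip{\alpha_0}\Delta\le2b$. Therefore
\begin{equation}\label{eq:cb}
c\le3b\le6\sqrt T .
\end{equation}

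Let $\alpha^*$ be the design of Lemma~\ref{lm:short} with $\eta=1/D$. By \eqref{eq:compare} and
\eqref{eq:cb}, the design $(1-\delta_i)^{-2}\alpha^*$ is feasible in the program defining
$\alpha_i$. Hence, for $1\le i\le I$,
\[
\ip{\alpha_i}\Delta\le\frac{1+\delta_i}{(1-\delta_i)^3}\Big(1+\frac7D\Big)c
\le c\,(1+C\delta_i+C/D).
\]
Put $Y=\sum_{i=0}^I\chi_i\sqrt{\ell_i}$, with $\chi_i=0$ for a batch that is not sampled. Then
\[
\E Y\le\sqrt d\,\big(20\sqrt D+3\sqrt{L'}\big)\le CD,
\]
and $Y\le CD^{3/2}$ in a good round. By \eqref{eq:levels},
$\sum_{i=1}^I\ell_i(\delta_i+\delta_{i+1})\le3Y$. So the first $I$ batches of Step~4 cost at most
$cL'+Cb(D+Y)$.

Since $|\nu_{i+1}-\nu_i|_{\nu_i}\le\frac54(\delta_i+\delta_{i+1})$, the total score of these batches
is at least $L'-2\ell_0-8Y$. Every later batch has $|y-\nu_0|_{\nu_0}\le1/20+3/20$. It scores at
least $3\ell_0/5$ and costs at most $2\ell_0b$. At most $5+Y/D\le D$ such batches are needed to
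reach $L'$.

The safeguard does not interfere in a good round. Indeed $\hg_0\le8000Dg_J$. The bounds above,
together with $\eps_J\|\alpha_i\|_1\le2D^3b$ and $L'\le D^2$, show that the sum of
$\ip\alpha{g_J}$ over all requested batches is at most $CD^5b$.

We have shown that a good round which reaches Step~4 ends in a commitment. So there is at
most one such round, and by \eqref{eq:cb} its term $cL'$ equals $\min\{c,6\sqrt T\}L'$. Apart
from this single term and from plays after a commitment, the expected cost of a round is at
most
\begin{equation}\label{eq:round}
CDb+\Dmax/D^2 .
\end{equation}

\medskip
\noindent\emph{The probability of commitment.} We claim that a round with
$b\ge2\cdot10^6c$ commits with probability at least $3/4$. When $\rho_j\le20$,
Lemma~\ref{lm:Gamma} gives
\[
\Gamma(\hg_j)\le20^3\,\Gamma(g_j)\le20^3(12c+2b)\le C_1b ,
\]
so $\beta_j$ exists. Next we count the failed tests. Condition on Step~1 and suppose that
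$\rho_0\le20$. Stop Step~2 at its end, or just after the first batch that violates the
conditions for a good round. Let $H_0$ be the information of its initial batch, and let
$\bar H$ be its total information when stopped. All the designs used up to this time were
chosen before any violation, so \eqref{eq:step2} applies to them.

At every test, the information already collected dominates $pQ_{\beta_j}$, because
$p\beta_j$ has been sampled before. Summing Lemma~\ref{lm:LS} over the batches, whose number
is bounded, gives
\begin{equation}\label{eq:potential}
\frac12\,\E\sum_{\rm tests}\lambda\le d+\E\log\frac{\det\bar H}{\det H_0}.
\end{equation}
By \eqref{eq:step2}, the inequality $\hg_0\le20g_0$ and the definition of $\Psi$,
\[
\log\det\bar H\le\Psi(g_J)+d\log\frac{40C_1MDb}{d},\qquad
\log\det H_0\ge\Psi(g_0)+d\log\frac b{20}.
\]
Lemmas~\ref{lm:Gamma} and \ref{lm:Psi} yield the key estimate
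\[
\Psi(g_J)-\Psi(g_0)\le\sum_{j=1}^J(12c\,\eps_j+2)\le12c\,\eps_0+2J\le CD .
\]
Since $d\log(D/d)\le D$, the right side of \eqref{eq:potential} is at most $C'D\log M$, where
$C'$ does not depend on $M$.

At most $2J\le D/p-1$ of the batches $p\beta_j$ are not failed tests. If a good round runs out
of batches, it therefore has at least $(M-1)D/p$ failed tests, and \eqref{eq:test} gives
$\sum\lambda\ge\zeta(M-1)D/2$. By Markov's inequality, this has probability at most
$4C'\log M/\{\zeta(M-1)\}$. We fix $M$ so that this is at most $1/10$.

Now suppose that Step~3 is reached with $\rho_J\le2$. Let $\alpha$ be the design of
Lemma~\ref{lm:short} with $\eta=1/2$. Then
$\ip\alpha{\hg_J}\le2(4.5c+240c^2/b)\le500c$. Given the past, \eqref{eq:batch} and
\eqref{eq:KW} show that
\[
\E|\nu_0-\mu|_\mu^2\le\frac12\E Q_\alpha(\nu_0-\mu)
\le\frac{\ip\alpha{\hg_J}}{2b}\le\frac{250c}b .
\]
Thus all gaps, however small, are estimated with small relative error:
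$|\nu_0-\mu|_\mu\le1/25$ with probability at least $9/10$. In that case $(25/24)^2\alpha$ is an
admissible choice of $\alpha_0$. In a good round we then have
$|\nu_1-\nu_0|_{\nu_0}\le1/20+1/24<1/10$, so Step~4 is reached and the round commits. The total
probability of failure is at most $D^{-14}+1/5\le1/4$, as claimed.

\medskip
\noindent\emph{Wrong commitments.} Suppose that Step~4 begins with a suboptimal $\ha$, and fix
an optimal arm $a$. Each batch of Step~4 has the form $\ell\alpha$ with $\alpha\in\cA(\nu)$ and
$a(\nu)=\ha$. Given the past, $X=(y_{\ha}-y_a)/\Delta^\nu_a$ is Gaussian with negative mean and
variance at most $1/(2\ell)$. Since $X\ge1-|y-\nu|_\nu$, the score is at most $\ell(2X-1)$, and
$\E e^{\ell(2X-1)}\le1$. So the exponential of the total score is a supermartingale. By the
maximal inequality, the round commits with probability at most $e^{-L'}=1/(TD^2)$. Over all
rounds, wrong commitments contribute at most $\Dmax$ to the regret.

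\medskip
\noindent\emph{Summation.} The guess $b$ doubles from round to round. Once $b\ge2\cdot10^6c$, the
probability of reaching the next round shrinks by a factor of at least $4$. Hence
\eqref{eq:round}, weighted by the probabilities of reaching the rounds, sums to at most
\[
CD\min\{c+1/D,\sqrt T\}+\Dmax\le CD\min\{c,6\sqrt T\}+C\Dmax .
\]
Here we used $1\le c+\Dmax$, which follows from Lemma~\ref{lm:short}.

There are at most $C\log(dT)$ rounds, and each uses at most $C\log(dT)$ different designs. So
at most $Cd^2\log^2(dT)$ arms receive positive weight, and rounding their total weights up
costs at most $CB_T(\mu)$. Finally, $\Dmax\le B_T(\mu)$, $L'\le L+CD$ and
$D\le C(\sqrt{dL}+d)$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:lower}}
Let $U$ be a finite set of unit vectors in $\R^k$, and let $t,\gamma>0$. We use the model whose
arms are $0,1,\dots,k$ together with the elements of $U$. It consists of all $v$ such that
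\[
v_u=v_0+t\sum_{i=1}^ku_i(v_i-v_0),\qquad u\in U .
\]
It has dimension $k+1$ and contains $\mathbf 1$. For $\theta\in\R^k$, let $\mu^\theta$ be its
element with $\mu^\theta_0=0$ and $\mu^\theta_i=\theta_i-\gamma$. We write $\P_0$ for the law under
$\mu^0$ and $\|\cdot\|$ for the Euclidean norm. Let $C_2$ be a large absolute constant.

\medskip
\noindent\emph{Case 1: $d>C_2L$.} Let $k\in\{d-1,d-2\}$ be even, $t=1/k$ and $\gamma=1/k^2$. By the
Gilbert--Varshamov bound, there are at least $e^{k/16}$ vectors $\sigma\in\{\pm1\}^{k/2}$ at
pairwise Hamming distance at least $k/8$. Let $U$ consist of the vectors
$(\sigma,-\sigma)/\sqrt k$. Distinct elements of $U$ have inner product at most $1/2$.

Under $\mu=\mu^{\gamma u}$ with $u\in U$, the best arm is $u$. The gaps of arms $1,\dots,k$ lie in
$[\gamma/2,2\gamma]$, the gap of arm $0$ is $t\gamma$, and the other gaps lie in
$[t\gamma/2,2t\gamma]$. Consequently
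\[
2|v|_\mu^2\le\frac{32}{\gamma^2}\sum_{i=1}^k(v_i-v_0)^2
\le\frac{64}{\gamma^2}\Big(kv_0^2+\sum_{i=1}^kv_i^2\Big),
\]
so $c(\mu)\le192k/\gamma=192k^3$. Also $B_T(\mu)\le CL^2$.

Stop a given rule when it has sampled arms $1,\dots,k$ a total of $k^6/64$ times, or at time
$k^7/64\le T$, whichever comes first. Let $G_u$ be the event that arm $u$ has by then been
sampled more than $k^7/128$ times. These events are disjoint, so $\P_0(G_u)\le e^{-k/16}$ for
some $u$. The divergence of the stopped experiment under $\mu^{\gamma u}$ from that under
$\mu^0$ is at most
\[
\frac{k^6}{64}\cdot\frac{\gamma^2}{2k}+\frac{k^7}{64}\cdot\frac{t^2\gamma^2}2=\frac k{64}.
\]
By the data processing inequality, $G_u$ has probability at most
$(k/64+\log2)/(k/16)\le1/2$ under $\mu^{\gamma u}$. Outside $G_u$, the gaps of the sampled arms
add up to at least $k^4/256$. Hence $R_T(\mu^{\gamma u})\ge k^4/512$. For $C_2$ large, $\kappa$
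small and $T$ large, this exceeds $192k^3(L+2\kappa d)+CAL^2$, as required.

\medskip
\noindent\emph{Case 2: $5\le d\le C_2L$.} Let $\kappa_0$ be a small absolute constant, and let
$k=q^2\ge4$ be the largest square not exceeding $\min\{d-1,\kappa_0L\}$. Then $k/d$ is bounded
below by an absolute constant. So it suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
R_T(\mu)\le c(\mu)\big(L+\sqrt{kL}/10\big)+AB_T(\mu)\qquad\text{for all }\mu\in V .
\end{equation}
Take
\[
t=L^{-2},\qquad\gamma=2^{-k},\qquad r=1+1/L,\qquad
U=\Big\{u\in\{\pm1/q\}^k:\sum_iu_i=1\Big\}.
\]
Let $U'$ be the union of $U$ and the standard basis $\{e_1,\dots,e_k\}$. For $u\in U'$, let $\P_u$
be the law under $\mu^{r\gamma u}$. We have $K\le2^{k+1}$, and $B_T\le8$ at $\mu^0$ and at all
these alternatives.

Under $\mu^0$, arm $0$ is best, arms $1,\dots,k$ have gap $\gamma$, and the arms in $U$ have gap
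$t\gamma$. Thus $|v|_{\mu^0}^2\le\gamma^{-2}\sum_i(v_i-v_0)^2$. Weight on arm $0$ is free, so
$c(\mu^0)\le2k/\gamma$. For large $T$, \eqref{eq:assume} gives
$R_T(\mu^0)\le(2k/\gamma)(L+\sqrt{kL}/8)$. Put $\tau_i=\gamma^2n_i$ and
$\bar\tau=k^{-1}\sum_{i=1}^k\tau_i$, and let $N$ be the number of samples from arms in $U$. With
all expectations taken under $\P_0$, it follows that
\begin{equation}\label{eq:budget}
\E\bar\tau/2\le L+\sqrt{kL}/8\le2L,\qquad t^2\gamma^2\,\E N\le4kLt\le4 .
\end{equation}

Under $\P_u$, exactly one arm has a positive mean, and this mean is at least $h=\gamma/L^3$.
To see this, note that distinct $u,u'\in U'$ satisfy $r\ip u{u'}\le r(1-2/k)\le1$. Hence
$c(\mu^{r\gamma u})\le2K/h$, and \eqref{eq:assume} bounds the regret by $5LK/h$. By Markov's
inequality, both $\P_u\{n_0\ge T/2\}$ and $\P_0\{n_0<T/2\}$ are at most $\exp\{-L+C(k+\log L)\}$.
For $\Lambda_u=\log(d\P_0/d\P_u)$ and any $x$,
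\[
\P_0\{n_0\ge T/2,\ \Lambda_u\le x\}\le e^x\,\P_u\{n_0\ge T/2\}.
\]
A union bound over $U'$ now gives an event $G$ with $\P_0(G)\ge1-2/L$ on which
\[
\Lambda_u\ge L-C(k+\log L)\qquad\text{for all }u\in U'.
\]

Let $W_i$ be $\gamma$ times the sum of the $n_i$ noise variables observed on arm $i$. Let
$\Xi\in\R^k$ be the sum, over the samples from arms in $U$, of the sampled vector times its
noise variable. Wald's identity gives $\E\|W\|^2=k\E\bar\tau\le4kL$ and $\E\|\Xi\|^2=\E N$. The
arms in $U$ contribute to each $\Lambda_u$ at most
\[
X=2t^2\gamma^2N+2t\gamma\|\Xi\|,
\]
and $\E X\le12$ by \eqref{eq:budget}. The other arms contribute
$r^2\sum_iu_i^2\tau_i/2-r\ip uW$. Therefore, on $G$,
\begin{equation}\label{eq:llr}
\frac r2\sum_{i=1}^ku_i^2\tau_i\ge L-C(k+\log L)+\ip uW-X\qquad\text{for all }u\in U'.
\end{equation}

The choices $u=e_i$ force the sample sizes to be nearly deterministic. They give
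$\E(2L-\tau_i)_+\le C(k+\log L)+2\E|W_i|$. Put $\tau^\circ=\gamma^2\lceil2L/\gamma^2\rceil$. Using
$|x|=x+2(-x)_+$ and \eqref{eq:budget}, we obtain
\[
\frac1k\sum_{i=1}^k\E|\tau_i-\tau^\circ|\le C\sqrt{kL}.
\]
Give each arm an infinite sequence of noise variables, and let $W_i^\circ$ be $\gamma$ times the
sum of the first $\tau^\circ/\gamma^2$ of them on arm $i$. Given the other sequences and the
randomization, $n_i$ is a bounded stopping time for the sequence of arm $i$. Hence
$\E(W_i-W_i^\circ)^2=\E|\tau_i-\tau^\circ|$, and
\[
\E\|W-W^\circ\|\le C\sqrt{kL}\,(k/L)^{1/4}.
\]

The $W_i^\circ$ are independent $N(0,\tau^\circ)$ variables. Choose $u\in U$ with its first $q$
coordinates positive. Split the other coordinates into $(k-q)/2\ge k/4$ pairs, and in each
pair give the positive sign to the larger $W_i^\circ$ and the negative sign to the smaller.
This shows that
\[
\E\max_{u\in U}\ip u{W^\circ}\ge\frac k{4q}\,\E|W_1^\circ-W_2^\circ|\ge\frac{\sqrt{kL}}4 .
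\]
For every $u\in U$, the left side of \eqref{eq:llr} equals $r\bar\tau/2$. Maximize over $u\in U$
and integrate over $G$. Since $\E[\|W\|;G^c]\le\sqrt{8k}$, we find
\[
\E\bar\tau/2\ge L+\sqrt{kL}\,\big\{1/4-C(k/L)^{1/4}\big\}-C(k+\log L).
\]
For $\kappa_0$ small and $T$ large, this contradicts \eqref{eq:budget}. \qed

\section{Technical lemmas}\label{sec:lemmas}
In Lemmas~\ref{lm:short} and \ref{lm:Gamma}, $\mu$ has a unique best arm $a^*$, and
$V_0=\{v\in V:v_{a^*}=0\}$. On $V_0$, the seminorm $|\cdot|_\mu$ is a norm and
$|v_a|\le\Delta_a|v|_\mu$. The first lemma bounds the length of a nearly optimal design in
terms of $c$ alone.

\begin{lemma}\label{lm:short}
We have $c\,\Dmax\ge2$. If \eqref{eq:anchor} holds and $0<\eta\le1/2$, there is
$\alpha\in\cA(\mu)$ with $\ip\alpha\Delta\le(1+7\eta)c$ and $\|\alpha\|_1\le30c^2/\eta^2$.
\end{lemma}

\begin{proof}
Since $d\ge2$, there is $v\in V_0$ with $|v|_\mu=1$. Every $\alpha\in\cA(\mu)$ satisfies
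$2\le Q_\alpha(v)\le\Dmax\ip\alpha\Delta$. This proves the first assertion.

Take $\alpha^\circ\in\cA(\mu)$ with cost at most $(1+\eta)c$, and let $\alpha'$ be its restriction to
the arms with $\Delta_a\ge\eta/c$. Then $\|\alpha'\|_1\le2c^2/\eta$. For $z\in V_0$, the deleted arms
contribute at most $(\eta/c)\ip{\alpha^\circ}\Delta|z|_\mu^2\le2\eta|z|_\mu^2$ to
$Q_{\alpha^\circ}(z)$. Hence $Q_{\alpha'}(z)\ge2(1-\eta)|z|_\mu^2$.

Let $w=\mathbf 1$ in the first case of \eqref{eq:anchor}, and $w=\mu/\mu^*$ in the second. Then
$w\in V$, $w_{a^*}=1$, $|w_a|\le1$ for all $a$, and $|w|_\mu\le2/\Dmax\le c$. Write $v\in V$ as
$z+v_{a^*}w$ with $z\in V_0$. The triangle inequality gives
\begin{align*}
\sqrt{2(1-\eta)}\,|v|_\mu
&\le Q_{\alpha'}(v)^{1/2}+\big(\|\alpha'\|_1^{1/2}+\sqrt2\,c\big)|v_{a^*}|\\
&\le Q_{\alpha'}(v)^{1/2}+3c\,\eta^{-1/2}|v_{a^*}|.
\end{align*}
Now use $(x+y)^2\le(1+\eta)(x^2+y^2/\eta)$. It shows that
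\[
\alpha=\frac{1+\eta}{1-\eta}\Big(\alpha'+\frac{9c^2}{\eta^2}e_{a^*}\Big)
\]
belongs to $\cA(\mu)$, where $e_{a^*}$ is the unit weight on $a^*$. This design has the stated
cost and length.
\end{proof}

The next lemma says that all means can be estimated at any resolution for the price of the
Graves--Lai experiment plus that of estimating a single mean.

\begin{lemma}\label{lm:Gamma}
For every $\eps>0$, $\ \Gamma(\Delta+\eps)\le12c+2/\eps$.
\end{lemma}

\begin{proof}
Put $g=\Delta+\eps$ and take $\alpha\in\cA(\mu)$ with cost at most $2c$. Write
$\alpha=\alpha^++\alpha^-$, where $\alpha^+$ is the restriction to the arms with $\Delta_a\ge\eps$.
Then $\ip{\alpha^+}g\le4c$.

On $V_0$ we have $v_a^2\le\Delta_a^2Q_\alpha(v)/2$. So the trace of $Q_{\alpha^-}$ relative to
$Q_\alpha$ on $V_0$ is at most $\sum_a\alpha_a^-\Delta_a^2/2\le\eps c$, and at most $2\eps c$ of the
relative eigenvalues exceed $1/2$. The remaining eigenvectors span a subspace $V_1$, of
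codimension $k\le1+2\eps c$ in $V$, on which
\begin{equation}\label{eq:V1}
Q_{\alpha^+}(v)\ge Q_\alpha(v)/2\ge|v|_\mu^2\ge\|v\|_g^2 .
\end{equation}

Let the design $\beta$ maximize $\log\det Q_{2\alpha^++\beta}-\sum_a\beta_ag_a^2$, and put
$H=Q_{2\alpha^++\beta}$. The first-order conditions say that $s^2_{2\alpha^++\beta}(a)\le g_a^2$, with
equality when $\beta_a>0$. Hence $2\alpha^++\beta\in\cE(g)$, and $\omega=\sum_a\beta_ag_a^2$ is the
trace of $Q_\beta$ relative to $H$.

Compute this trace in an $H$-orthonormal basis of $V$ that extends one of $V_1$. The $k$
vectors outside $V_1$ contribute at most $1$ each. By \eqref{eq:V1}, those in $V_1$ contribute
\[
\sum_a\beta_a\sup\{v_a^2:v\in V_1,\ H(v)\le1\}\le\omega/2 .
\]
Thus $\omega\le2k$, and $\ip{2\alpha^++\beta}g\le8c+\omega/\eps\le12c+2/\eps$.
\end{proof}

The same quantity controls the change of the optimal determinant from one scale to the
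next.

\begin{lemma}\label{lm:Psi}
For all $g\in(0,\infty)^K$ and $\eps>0$, $\ \Psi(g)-\Psi(g+\eps)\le\eps\,\Gamma(g)$.
\end{lemma}

\begin{proof}
Let $\pi=\pi(g)$. For each arm $a$, let $f^a\in V$ represent the functional $v\mapsto v_a$ in the
inner product of $Q_\pi$. Then $f^a_{a'}=f^{a'}_a$ and $Q_\pi(f^a)=f^a_a=s_\pi^2(a)$. If $\pi_a>0$,
then \eqref{eq:KW} gives $f^a_a=g_a$, so $\|f^a\|_g\ge1$. For every $\beta\in\cE(g)$ it follows that
\[
\|\pi\|_1\le\sum_a\pi_aQ_\beta(f^a)=\sum_{a'}\beta_{a'}Q_\pi(f^{a'})\le\ip\beta g .
\]
Hence $\ip\pi{g+\eps}\le d+\eps\Gamma(g)$. Rescaling $\pi$ to make it feasible for $g+\eps$ lowers
$\log\det Q_\pi$ by at most $d\log\{1+\eps\Gamma(g)/d\}\le\eps\Gamma(g)$.
\end{proof}

The last lemma describes the effect of pooling one more batch into a least squares
estimate. It is applied conditionally on the past.

\begin{lemma}\label{lm:LS}
Let $H$ and $Q$ be positive definite forms on $V$, and fix $\nu\in V$. Let $y$ be Gaussian with
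mean $\mu$ and precision $Q$, and let $\nu'$ minimize $H(\cdot-\nu)+Q(\cdot-y)$. Then
\[
\E\big[(H+Q)(\nu'-\mu)\big]\le H(\nu-\mu)+\log\frac{\det(H+Q)}{\det H}
-\frac12Q(\nu-\mu)\,\mathbf 1\{H\ge Q\}.
\]
\end{lemma}

\begin{proof}
Choose coordinates in which $H$ is the identity and $Q$ is diagonal with entries $q_i$. Put
$v=\nu-\mu$. The coordinates of $\nu'-\mu$ are $(v_i+\sqrt{q_i}\,\xi_i)/(1+q_i)$, with standard
normal $\xi_i$. So the left side equals
\[
\sum_i\Big(v_i^2+\frac{q_i}{1+q_i}-\frac{q_iv_i^2}{1+q_i}\Big).
\]
It remains to note that $q_i/(1+q_i)\le\log(1+q_i)$, and that all $q_i\le1$ when $H\ge Q$.
\end{proof}

\section{Conclusion}
For Gaussian linear bandits with an intercept, the best uniform multiple of the Graves--Lai
constant is $\log T+\Theta(\sqrt{d\log T}+d)$. Uniform optimality, which holds for any number
of unrelated arms, therefore extends to all linear models exactly in dimensions $o(\log T)$.
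Our rule uses the horizon, and its absolute constants are far too large for practice. The
lower bounds use models with exponentially many arms. It remains open to find the optimal
factor for a prescribed action set, which would interpolate between \eqref{eq:RZ} and
Corollary~\ref{cor:main}.

\begin{thebibliography}{99}

\bibitem[Baraud(2002)]{baraud2002}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection.
\emph{Bernoulli}, 8:577--606.

\bibitem[Chen et al.(2017)]{chen2017}
Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. (2017). Nearly optimal sampling
algorithms for combinatorial pure exploration. In \emph{Conference on Learning Theory}.

\bibitem[Combes et al.(2017)]{combes2017}
Combes, R., Magureanu, S., and Proutiere, A. (2017). Minimal exploration in structured
stochastic bandits. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Dong and Ma(2023)]{dong2023}
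Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision
making. In \emph{International Conference on Learning Representations}.

\bibitem[Foster et al.(2020)]{foster2020}
Foster, D.~J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification
in contextual bandits. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Graves and Lai(1997)]{graves1997}
Graves, T.~L. and Lai, T.~L. (1997). Asymptotically efficient adaptive choice of control laws
in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35:715--743.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems.
\emph{Canadian Journal of Mathematics}, 12:363--366.

\bibitem[Kirschner et al.(2021)]{kirschner2021}
Kirschner, J., Lattimore, T., Vernade, C., and Szepesv\'ari, C. (2021). Asymptotically optimal
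information-directed sampling. In \emph{Conference on Learning Theory}. arXiv:2011.05944.

\bibitem[Lai(1987)]{lai1987}
Lai, T.~L. (1987). Adaptive treatment allocation and the multi-armed bandit problem.
\emph{Annals of Statistics}, 15:1091--1114.

\bibitem[Lai and Robbins(1985)]{lai1985}
Lai, T.~L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6:4--22.

\bibitem[Lai and Wei(1982)]{laiwei1982}
Lai, T.~L. and Wei, C.~Z. (1982). Least squares estimates in stochastic regression models with
applications to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10:154--166.

\bibitem[Lattimore and Szepesv\'ari(2017)]{lattimore2017}
Lattimore, T. and Szepesv\'ari, C. (2017). The end of optimism? An asymptotic analysis of
finite-armed linear bandits. In \emph{Artificial Intelligence and Statistics}.
arXiv:1610.04491.

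\bibitem[Ren and Zhang(2024)]{ren2024}
Ren, H. and Zhang, C.-H. (2024). On Lai's upper confidence bound in multi-armed bandits.
arXiv preprint, October 2024.

\bibitem[Tirinzoni et al.(2020)]{tirinzoni2020}
Tirinzoni, A., Pirotta, M., Restelli, M., and Lazaric, A. (2020). An asymptotically optimal
primal-dual incremental algorithm for contextual linear bandits. In \emph{Advances in Neural
Information Processing Systems}.

\bibitem[Wagenmaker and Foster(2023)]{wagenmaker2023}
Wagenmaker, A. and Foster, D.~J. (2023). Instance-optimality in interactive decision making:
Toward a non-asymptotic theory. In \emph{Conference on Learning Theory}. arXiv:2304.12466.

\bibitem[Wagenmaker et al.(2021)]{wagenmaker2021}
Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. (2021). Experimental design for regret
minimization in linear bandits. In \emph{Artificial Intelligence and Statistics}.
arXiv:2011.00576.

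\end{thebibliography}
\end{document}
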